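\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{\bf Nonparametric Cointegrating Regression with Arbitrary Stationary Errors: Kernel Limits and Tests Based on Level Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear cointegrating relation asserts only that the equation error is stationary, but the theory for estimating and testing such relations places a dependence model on that error. We remove the model. The regressor has short, long or semi-long memory shocks, and the error is any process that is stationary jointly with their innovations. We first find the probability limit of the kernel estimator. It is the regression function plus a stationary random function of the level that is independent of the regressor. This gives a necessary and sufficient condition for consistency, which every centered integrable function of i.i.d.\ innovations satisfies. We then calibrate specification tests by shifting the level of the regressor. For every test statistic, the excess size has a finite-sample bound that does not involve the errors and tends to zero. No moment of the errors, mixing condition, limit distribution or memory estimate is needed. Under a mild identification condition the test is consistent, and with linear short memory errors it detects localized departures from a polynomial at rates arbitrarily close to the parametric one.
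\end{abstract}

\section{Introduction}\label{Intro}

The subject of this article is the regression
\begin{equation}\label{reg}
y_k=f(x_k)+u_k,\qquad k=1,\dots,N,
\end{equation}
in which $x_k$ is a partial sum of shocks with short memory (SM), long memory (LM) or semi-long memory (SLM), and $u_k$ may depend on those shocks. To call (\ref{reg}) a cointegrating relation is to say that $u_k$ is stationary. We ask what can be learned about $f$ from that statement alone.

The available answers require more. Kernel estimators of $f$ are known to be consistent when the errors are suitable Markov chains (Karlsen et al., 2007), functions of finitely many innovations (Wang and Phillips, 2009), or short memory linear processes (Wang and Phillips, 2016; Duffy, 2017; Mosaferi and Kaiser, 2021). For the hypothesis $f(x)=g(x,\theta)$, Wang and Phillips (2012) obtained a normal limit for a self-normalized U (SNU) statistic with martingale difference errors. Wang and Phillips (2016) allowed endogeneity and LM shocks by using a modified H\"ardle--Mammen (MHM) statistic, whose scaling and limit depend on the memory parameter. The portmanteau test of Wang and Zhu (2020) has a simple reference distribution when the errors are autoregressive.

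Mosaferi, Kaiser and Nordman (2023), hereafter MKN, drew attention to the lack of a workable test for endogenous LM or SLM regressors with general errors. They approached the problem by subsampling, restarting the regressor at zero in each block. Their theorems retain short memory linear errors, impose a between-block mixing condition and, for the SNU statistic, assume that a continuous limit law exists. Their numerical work shows why the error model matters. The portmanteau test rejected a true hypothesis in essentially every replication with MA(1) errors, and in their application it appears to have mistaken a poor fit for serial correlation.

We give two main results for arbitrary jointly stationary errors. Theorem \ref{thm.limit} identifies the part of an error that a kernel smoother confuses with the regression function. Every integrable error splits as $u_k=m(x_k)+v_k$, where $m$ is a stationary random function independent of the regressor, and the kernel estimator converges to $f+m$. The remainder $v_k$ averages out, however strong its memory or endogeneity. Theorem \ref{thm.size} gives a test whose size is controlled uniformly over all such errors, including those with $m\neq0$ and those without moments. The test compares a statistic with its values on copies of the data in which the level of the regressor has been shifted. Theorems \ref{thm.cons} and \ref{thm.local} establish its power. Uniform size control is notable because common autocorrelation robust tests can have size one over much smaller error classes (Preinerstorfer and P\"otscher, 2016).

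Several ingredients have precedents. Placing the observed statistic at a random position among its comparisons is the device of Besag and Clifford (1989). Harris (2020) tests the independence of two series by shifts in time. Ganong and J\"ager (2018) compare a regression kink with placebo locations, assuming that its location was drawn at random. In our setting the regressor itself supplies that randomness. Processes of the form $m(x_k)$ are the random walks in random scenery of Kesten and Spitzer (1979). Further sources are noted in the proofs.

Section \ref{Models} states the assumptions. Section \ref{Limit} treats the kernel estimator and Section \ref{Method} the test. Section \ref{Conclusion} concludes, and all proofs are in Appendix \ref{App}. We write $\xrightarrow{P}$ for convergence in probability, $\I$ for an indicator, $\|\cdot\|_q$ for the norm of $L^q(\R)$, and TV for the total variation of a function.

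\section{Regressor Models and Assumptions}\label{Models}

Define $x_k$ for all integers $k$ by $x_0=0$ and $x_k-x_{k-1}=X(k)$, where $X(k)=\sum_{i\ge0}\phi_i\xi(k-i)$. Put $d_k=(\E x_k^2)^{1/2}$.

\begin{assumption}\label{a.x}
The $\xi(k)$ are i.i.d.\ with mean zero, variance one and a characteristic function $\varphi$ satisfying $\int(1+|t|)|\varphi(t)|dt<\infty$. Also $\phi_0\ne0$, and one of the following holds.
\begin{itemize}
\item \textbf{SM:} $\sum|\phi_i|<\infty$ and $\sum\phi_i\neq0$. Here we set $d=0$.
\item \textbf{LM:} $\phi_i=\phi(d,i)\sim i^{d-1}\rho(i)$, with $0<d<1/2$ and $\rho>0$ slowly varying.
\item \textbf{SLM:} $\phi_i=e^{-\lambda i}\phi(d,i)$, with $\phi(d,i)$ as under LM, $\lambda=\lambda_N\to0$ and $N\lambda\to\infty$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a.u}
The sequence $\{(\xi(k),u_k)\}_{k\in\mathbb Z}$ is strictly stationary.
\end{assumption}

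The LM and SLM models are those of MKN with $d<1/2$. Assumption \ref{a.u} replaces their conditions on the errors and does not even require ergodicity. In limit statements the law of $\{(\xi(k),u_k)\}$ is fixed. We realize it on a space with an invertible measure preserving time shift $S$, so that $\xi(k)=\xi(0)\circ S^k$ and $u_k=u_0\circ S^k$. The $\sigma$-field of $S$-invariant events is denoted by $\cI$.

We call the errors \emph{innovation-driven} if $u_k=F(\dots,\eta_{k-1},\eta_k,\eta_{k+1},\dots)$ for a measurable $F$ and i.i.d.\ vectors $\eta_k=\eta_0\circ S^k$ with first coordinate $\xi(k)$. Examples are linear processes with short or long memory, stationary GARCH processes, and arbitrary functions of past and future innovations.

Throughout, $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$, and $K_h(s)=h^{-1}K(s/h)$.

\section{The Limit of the Kernel Estimator}\label{Limit}

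Consider the Nadaraya--Watson estimator
\[
\hat f(x)=\frac{\sum_{k=1}^Ny_kK_h(x_k-x)}{\sum_{k=1}^NK_h(x_k-x)},\qquad 0/0:=0 .
\]
Stationarity does not make it consistent. Under SM or LM, let $U$ be uniform on $[0,2\pi)$ and independent of the innovations. Then $u_k=\cos(x_k+U)$ is centered and satisfies Assumption \ref{a.u}, yet $\hat f(x)$ tends to $f(x)+\cos(x+U)$. We shall see that every failure is of this type.

Let $x_k^\circ$ equal $x_k$ under SM and LM, and let it be the untempered ($\lambda=0$) regressor under SLM. A \emph{level field} is a measurable random function $\Psi(y)=\Psi(\omega,y)$ that is bounded and Lipschitz in $y\in\R$, with nonrandom constants, and almost surely satisfies
\begin{equation}\label{field}
\Psi(S\omega,y)=\Psi(\omega,y+x_1^\circ(\omega))\quad\text{for all }y .
\end{equation}
Thus the stationary sequence $\Psi(0)\circ S^k$ equals $\Psi(x_k^\circ)$. The \emph{level $\sigma$-field} $\cL$ is generated by the variables $\Psi(0)$ as $\Psi$ ranges over all level fields. It contains $\cI$, since bounded invariant variables are level fields constant in $y$. Put $\cL^*=\cL$ under SM and LM, and $\cL^*=\cI$ under SLM.

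\begin{theorem}\label{thm.limit}
Suppose Assumptions \ref{a.x}--\ref{a.u} hold and $\E|u_0|<\infty$. There is a strictly stationary process $\{m(x)\}_{x\in\R}$, independent of $\{\xi(k)\}$, such that $m(x_k)=\E(u_0\mid\cL^*)\circ S^k$ for all $k$ and
\[
\hat f(x)\xrightarrow{P}f(x)+m(x)
\]
at every continuity point $x$ of $f$, whenever $h\to0$ and $Nh/d_N\to\infty$. In particular:
\begin{itemize}
\item[(a)] $\hat f(x)$ is consistent if and only if $\E(u_0\mid\cL^*)=0$ almost surely.
\item[(b)] It is consistent for all centered innovation-driven errors.
\item[(c)] Under SLM, it is consistent whenever $\E u_0=0$ and $\{(\xi(k),u_k)\}$ is ergodic.
\end{itemize}
\end{theorem}

Part (b) needs one moment and no rate of decay for the dependence. The bandwidth condition is the usual one, which makes the number of observations within $h$ of $x$ diverge. Since $m$ is independent of the innovations, an inconsistency always comes from randomness outside them. Part (c) shows an effect of tempering: a fixed error process cannot track the level of a regressor whose filter changes with $N$ in this way.

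\section{Level Shift Methodology}\label{Method}

Theorem \ref{thm.limit} suggests that a stationary error may imitate a function of the level but cannot favor a prescribed level. We turn this into a test of $H_0$: $f=g(\cdot,\theta)$ for some $\theta\in\Theta$.

\subsection{Construction of the shifted samples}

Choose integers $1\le M<N$ and $B\ge2$ and a spacing $w>0$, and put $n=N-M$. Let $T$ be any measurable real function of $n$ regressor--residual pairs, with large values indicating lack of fit. The SNU and MHM statistics are admissible, with any bandwidth computed from those pairs.

Independently of each other and of the data, draw $J$ uniformly from $\{1,\dots,M\}$, $I$ uniformly from $\{1,\dots,B\}$, and $V$ uniformly from $[-w/4,w/4]$. For $i=1,\dots,B$ compute
\[
T_i(\theta)=T\Big(\big\{\big(x_k+V+(i-I)w,\ y_k-g(x_k,\theta)\big)\big\}_{k=J+1}^{J+n}\Big),
\]
and set
\[
\hat p(\theta)=\frac1B\sum_{i=1}^B\I\{T_i(\theta)\ge T_I(\theta)\},\qquad \hat p=\sup_{\theta\in\Theta}\hat p(\theta).
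\]
We reject $H_0$ when $\hat p\le\alpha$. As in MKN, the regressor is moved while the residuals stay in place. Here, however, every copy uses the same $n$ observations, so no rate of convergence has to be known.

\subsection{Size}

Let $\hat\ell(y)=2(Mw)^{-1}\sum_{k=1}^M\I\{|x_k-y|\le w/4\}$ be a smoothed occupation density of the regressor, and define
\[
\Delta_N=\tfrac12\sup_{|a|\le Bw}\E\|\hat\ell(\cdot+a)-\hat\ell\|_1 .
\]
This quantity involves neither the errors nor $T$.

\begin{theorem}\label{thm.size}
(a) Suppose only that $\{(X(k),u_k)\}$ is strictly stationary and $f=g(\cdot,\theta_0)$ with $\theta_0\in\Theta$. For every $N$, every statistic $T$ and every $\alpha\in(0,1)$,
\[
P(\hat p\le\alpha)\le P\{\hat p(\theta_0)\le\alpha\}\le\alpha+\Delta_N .
\]
If ties are broken at random, then $P\{\hat p(\theta_0)\le\alpha\}$ is within $\Delta_N$ of $\lfloor\alpha B\rfloor/B$.

(b) Under Assumption \ref{a.x}, for any $0<\gamma<(1-2d)/(1+2d)$ and all large $N$,
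\[
\Delta_N\le C\Big\{\Big(\frac{d_M}{Mw}\Big)^{1/2}+\Big(\frac{Bw}{d_M}\Big)^{\gamma/2}\Big\},
\]
where $C$ depends only on $\gamma$, the law of $\xi(0)$ and the untempered coefficients.
\end{theorem}

\begin{assumption}\label{a.tune}
The spacing $w$ is fixed, $B\to\infty$, $B^2/M\to0$ and $M/N\to0$.
\end{assumption}

Since $c\sqrt M\le d_M=o(M)$ (Lemma \ref{l.reg}), Assumption \ref{a.tune} gives $\Delta_N\to0$. One choice, such as $M=\lfloor N/\log N\rfloor$ and $B=\lfloor N^{1/4}\rfloor$, therefore serves under SM, LM and SLM. The asymptotic size is then at most $\alpha$, uniformly over all errors satisfying Assumption \ref{a.u} and over all statistics.

\subsection{Consistency}

Fix a level $z$ at which the fit is to be examined. Let $W=[z-w/2,z+w/2)$ and $W_0=(z-w/4,z+w/4)$. Given pairs $(x_k,e_k)$, let $\hat\mu$ be the Nadaraya--Watson smooth of $\arctan e_k$ on $x_k$, and take
\begin{equation}\label{Tosc}
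T=\inf_{c\in\R}\int_W|\hat\mu(y)-c|\,dy .
\end{equation}
Write $\zeta_\theta=f-g(\cdot,\theta)$.

\begin{theorem}\label{thm.cons}
Suppose Assumptions \ref{a.x}, \ref{a.u} and \ref{a.tune} hold, $h\to0$ and $Nh/d_N\to\infty$. Let $u_0$ be independent of $\cL^*$, as it is for innovation-driven errors. Let $\Theta\subset\R^p$ be compact and $g$ continuous in $\theta$. Assume that
\begin{itemize}
\item[(i)] the line can be split into intervals on which $\zeta_\theta$ is monotone, with their number bounded uniformly in $\theta$;
\item[(ii)] no $\zeta_\theta$ is almost everywhere constant on $W_0$.
\end{itemize}
Then $\hat p\xrightarrow{P}0$ for the statistic (\ref{Tosc}).
\end{theorem}

No moment of $u_0$ is assumed. Condition (i) holds for piecewise polynomials with bounded degree and a bounded number of pieces, so it covers tests of a line against a quadratic or cubic Kuznets curve. Restrictions of this kind cannot be dropped. A constant departure is itself a stationary error, and so is a periodic departure with a uniform phase.

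\subsection{Local power}

Now let $H_0$ state that $f$ is a polynomial of degree at most $q_0$, with unrestricted coefficients. Call $T$ \emph{local} if it depends only on the pairs whose first coordinate is in $W$. Call it \emph{invariant} if it is unchanged when such a polynomial in the first coordinate is added to the second. For invariant $T$, the values $T_i=T_i(\theta)$ are free of $\theta$. An example with both properties is the statistic $T^{(q)}$, $q>q_0$, defined as the fall in the residual sum of squares within $W$ when the degree of a fitted polynomial is raised from $q_0$ to $q$. Write $P_\zeta$ for probability under $f=g(\cdot,\theta_0)+\zeta$.

\begin{theorem}\label{thm.local}
Suppose Assumptions \ref{a.x}--\ref{a.u} hold and $\zeta$ vanishes outside $W_0$.

(a) If $T$ is local and invariant and $\alpha B>1$, then for every real $c$,
\[
P_\zeta(\hat p>\alpha)\le P_\zeta(T_I\le c)+\frac{P_0(T_I>c)+\Delta_N}{\alpha-1/B}.
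\]

(b) Let Assumption \ref{a.tune} hold. Let $u_k=\sum_{j\ge0}\psi_j'\eta_{k-j}$ with $\eta_k$ as in Section \ref{Models}, $\E\eta_0=0$, $\E|\eta_0|^2<\infty$ and $\sum j^{1/4}|\psi_j|<\infty$. Let $\zeta$ have bounded variation, with $\int y^j\zeta(y)dy\ne0$ for some $0\le j\le q$. If $\rho_N^2M/d_N\to\infty$, then $\hat p\xrightarrow{P}0$ under $P_{\rho_N\zeta}$ for the statistic $T^{(q)}$.

(c) If $\zeta$ is bounded and $\rho_N^2N/d_N\to0$, then no test separates $P_{\rho_N\zeta}$ from $P_0$ asymptotically when the errors are i.i.d.\ $N(0,1)$ and independent of the regressor.
\end{theorem}

By (a), when $\Delta_N\to0$ and $B\to\infty$, the test is consistent whenever some critical value for $T_I$ makes both error probabilities vanish, even a value chosen with full knowledge of the error law. Since $M/N$ may tend to zero arbitrarily slowly, (b) comes arbitrarily close to the limit in (c). For comparison, the power theorem for the MHM statistic requires $\rho_N^2Nh/d_N\to\infty$ with $h\to0$ (Mosaferi and Kaiser, 2021, Theorem 5.2).

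The test must be told where to look, although Theorem \ref{thm.size} permits windows of any width $o(d_N)$ for suitable $M$ and $B$. No uniformly valid test can search a region of width comparable to $d_N$.

\begin{proposition}\label{p.imp}
Suppose Assumption \ref{a.x} holds and $N$ is large. Let a test reject with probability at most $\alpha$ under $P_0$ for all errors satisfying Assumption \ref{a.u}. For any such errors and any measurable $\zeta$ vanishing outside $[-1,1]$, its power against $\zeta(\cdot-z)$, averaged over $|z|\le d_N$, is at most $C\alpha^{2/3}$. The constant depends only on the regressor model.
\end{proposition}

\section{Concluding Remarks}\label{Conclusion}

Joint stationarity is enough to determine the limit of the kernel estimator and to test a parametric form with uniform control of size. The price for the test is that it is randomized, omits $M$ observations and examines a prescribed region. The bound on $\Delta_N$ also decreases slowly, especially for $d$ near $1/2$. We report no simulations and make no claim about samples as short as the carbon series in MKN. For tempered shocks with $d\ge1/2$, Theorem \ref{thm.size}(a) still applies, but we have not bounded $\Delta_N$ or studied power.

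\appendix
\numberwithin{equation}{section}
\section{Technical Details and Proofs}\label{App}

Throughout, $N$ is large and the constants $c,C$ do not depend on $N$. Fix $H\in(d+1/2,1)$ and $0<\gamma<1/H-1$. Every $\gamma$ in Theorem \ref{thm.size} arises in this way. Put
\[
a_k=\sum_{i=0}^k\phi_i,\qquad b_k=\sum_{i=0}^k|\phi_i|,\qquad s_k=\sqrt k\,b_k,\qquad c_N=N/s_N .
\]
A superscript $\circ$ denotes the untempered version. For $0\le i<k$, the coefficient of $\xi(k-i)$ in $x_k$ is $a_i$. Also $x_{j+k}=x_j+x_k\circ S^j$. For a random variable $v$, write $v_k=v\circ S^k$ and
\[
\Gamma_n[v,G](y)=\sum_{k=1}^nv_kG(x_k-y).
\]

\subsection{Estimates for the regressor}

\begin{lemma}\label{l.reg}
(a) For $1\le j\le k$, $1\le s_k/s_j\le C(k/j)^H$ and $s_k\ge c\sqrt k$. Hence $\sum_{k\le n}s_k^{-r}\le Cns_n^{-r}$ for $0<r<1/H$.

(b) $cs_k^2\le d_k^2\le\E\max_{1\le j\le k}x_j^2\le Cs_k^2$.

(c) There is $k_0$ such that, if $k\ge k_0$ and $\Lambda$ consists of at least $k/4$ integers in $[k/4,3k/4]$, then
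\[
\int|t|^r\prod_{i\in\Lambda}|\varphi(a_it)|\,dt\le Cs_k^{-1-r},\qquad 0\le r\le2 .
\]
For all $k\ge1$ and $0\le r\le1$, $\int|t|^r|\E e^{itx_k}|dt\le Cs_k^{-1-r}$. In particular, $x_k$ has a density bounded by $C/s_k$.
\end{lemma}

\begin{proof}
Under SM, $b_k\asymp1$ and $a_k$ has a nonzero limit. Under LM, Karamata's theorem gives $a_k\sim b_k\sim k^d\rho(k)/d$, and Potter's bound gives $b_k/b_j\le C(k/j)^{H-1/2}$ (Bingham et al., 1987). Under SLM, put $n_\lambda=\lceil1/\lambda\rceil$. Then $b_k\asymp b^\circ_{k\wedge n_\lambda}$, because $e^{-\lambda i}\ge e^{-2}$ for $i\le n_\lambda$ and
\[
\sum_i|\phi_i|\le\sum_{l\ge1}e^{1-l}b^\circ_{ln_\lambda}\le Cb^\circ_{n_\lambda}.
\]
Moreover $a_k\ge b_k-C$, since only finitely many $\phi(d,i)$ are negative. In all three cases we obtain (a), together with $|a_i|\ge cb_k$ for $k/4\le i\le k$ and $k\ge k_0$.

The lower bound in (b) follows from $d_k^2\ge\sum_{i<k}a_i^2$. For the upper bound write $x_j=\sum_i\phi_i\sum_{l=1}^j\xi(l-i)$. By the Doob and Minkowski inequalities, the terms $i\le k$ contribute at most $2s_k$ to the $L^2$ norm of the maximum. The other terms contribute at most the smaller of $2\sqrt k\sum_{i>k}|\phi_i|$ and $k(\sum_{i>k}\phi_i^2)^{1/2}$. The first is $O(s_k)$ under SM, and under SLM when $k\ge n_\lambda$. The second is $O(s_k)$ in the remaining cases, by Karamata's theorem.

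Since $\varphi$ is Lipschitz and $\int|t\varphi(t)|dt<\infty$, the function $|t||\varphi(t)|^2$ is bounded. Also $|\varphi(t)|<1$ for $t\neq0$, and $|\varphi(t)|\le1-t^2/4$ near zero. So $|\varphi(t)|\le(1+t^2)^{-c}$. The product in (c) is thus at most $(1+cb_k^2t^2)^{-ck}\le(1+c's_k^2t^2)^{-2}$ once $k_0$ is large, and we integrate. For $k<k_0$ use $|\E e^{itx_k}|\le|\varphi(\phi_0t)|$.
\end{proof}

We use three elementary facts repeatedly. If $G$ vanishes outside $[-A,A]$ and $Q(y)=\int G(y+s)G(s)ds$, then
\begin{align}
\E\|\Gamma_n[v,G]\|_1&\le n\,\E|v|\,\|G\|_1,\label{e.triv}\\
(\E\|\Gamma_n[v,G]\|_1)^2&\le C(s_n+A)\,\E\|\Gamma_n[v,G]\|_2^2,\label{e.cs}\\
\E\|\Gamma_n[v,G]\|_2^2&\le n\,\E v^2\,\|G\|_2^2+2n\sum_{k=1}^n|\E\{v_0v_kQ(x_k)\}|.\label{e.sq}
\end{align}
Here (\ref{e.cs}) follows from Lemma \ref{l.reg}(b) and the Cauchy--Schwarz inequality on the support of $\Gamma_n$, and (\ref{e.sq}) follows from stationarity. The Fourier transform of $Q$ is $|\hat G|^2$.

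\begin{lemma}\label{l.occ}
Let $G$ vanish outside $[-A,A]$, with $\|G\|_1\le C$ and $\|G\|_2^2\le C/\epsilon$. Then $\E\|\Gamma_n[1,G]\|_2^2\le C(n/\epsilon+n^2/s_n)$. If also $\int G=0$, then
\[
n^{-1}\E\|\Gamma_n[1,G]\|_1\le C\{(s_n/(n\epsilon))^{1/2}+(A/s_n)^{\gamma/2}\}.
\]
\end{lemma}

\begin{proof}
We have $|\E Q(x_k)|\le\int|\hat G(t)|^2|\E e^{itx_k}|dt\le C/s_k$, and (\ref{e.sq}) gives the first claim. If $\int G=0$, then $|\hat G(t)|^2\le C\min(1,A|t|)\le C(A|t|)^\gamma$, so $|\E Q(x_k)|\le CA^\gamma s_k^{-1-\gamma}$. Sum by Lemma \ref{l.reg}(a) and use (\ref{e.cs}) if $A\le s_n$. If $A>s_n$, use (\ref{e.triv}).
\end{proof}

\subsection{A random starting time}

The next identity is an instance of the mass transport principle for stationary sequences.

\begin{lemma}\label{l.start}
Let $J$ be uniform on a set $\mathcal J$ of $M$ consecutive integers and let $V$ have the uniform density $\kappa$ on $[-\epsilon,\epsilon]$, with $J$, $V$ and $\omega$ independent. Put $\ell(\omega,s)=M^{-1}\sum_{j\in\mathcal J}\kappa(s+x_{-j}(\omega))$. Stationarity alone implies, for measurable $F\ge0$, that
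\begin{equation}\label{e.mt}
\E F(S^J\omega,x_J+V)=\E\int F(\omega,s)\ell(\omega,s)\,ds .
\end{equation}
Up to a reflection and a random translation, $\ell$ has the law of $M^{-1}\Gamma_M[1,\kappa]$. Under Assumption \ref{a.x}, for $r\in\{1,2\}$, $t>0$ and any $y$,
\begin{equation}\label{e.point}
P\Big\{\Big|\sum_{k=J+1}^{J+n}v_kG(x_k+V-y)\Big|>t\Big\}^2\le\frac{C\,\E\|\Gamma_n[v,G]\|_r^r}{t^r}\Big(\frac1{M\epsilon}+\frac1{s_M}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Given $J=j$, replace $\omega$ by $S^{-j}\omega$ and use $x_j\circ S^{-j}=-x_{-j}$. Averaging over $j$ and $V$ gives (\ref{e.mt}). For a fixed integer $l$, the points $x_{-j}$, $j\in\mathcal J$, are the points $x_l+x_k\circ S^l$, $1\le k\le M$. This gives the second claim. The sum in (\ref{e.point}) is $\Gamma_n[v,G]$ computed from $S^J\omega$ and evaluated at $y-x_J-V$. Take $F(\omega,s)=\I\{|\Gamma_n[v,G](y-s)|>t\}$ in (\ref{e.mt}). The square of the right side is at most $\E\int F\,ds\cdot\E\|\ell\|_2^2$. Apply Markov's inequality to the first factor and Lemma \ref{l.occ} to the second.
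\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.size}}]
Put $R(\omega,s)=T(\{(x_k+s,u_k)\}_{k=1}^n)$, so that $T_i(\theta_0)=R(S^J\omega,x_J+V+(i-I)w)$. Let $F_i(\omega,s)$ indicate that at most $\alpha B$ indices $j\in\{1,\dots,B\}$ satisfy $R(\omega,s+(j-i)w)\ge R(\omega,s)$. Then $F_i(\omega,s+iw)$ indicates that the $i$th of the numbers $R(\omega,s+jw)$, $1\le j\le B$, is equalled or exceeded by at most $\alpha B$ of them. Therefore
\begin{equation}\label{e.rank}
\sum_{i=1}^BF_i(\omega,s+iw)\le\lfloor\alpha B\rfloor\quad\text{for all }\omega,s .
\end{equation}
By (\ref{e.mt}) with $\epsilon=w/4$ and a change of variable,
\[
P\{\hat p(\theta_0)\le\alpha\}=\frac1B\sum_{i=1}^B\E\int F_i(\omega,s+iw)\,\ell(\omega,s+iw)\,ds .
\]
Since $\ell$ is a probability density and $0\le F_i\le1$, replacing $\ell(\omega,s+iw)$ by $\ell(\omega,s)$ changes each term by at most $\frac12\E\|\ell(\cdot+iw)-\ell\|_1\le\Delta_N$. Now (\ref{e.rank}) gives the bound in (a). With random tie-breaking, condition on the tie-breaking order and note that (\ref{e.rank}) becomes an equality. Part (b) is Lemma \ref{l.occ} with $n=M$, $G=\kappa(\cdot-a)-\kappa$ and $A=2Bw$.
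\end{proof}

The same identity converts bounds integrated over levels into bounds at one level.

\begin{lemma}\label{l.fixed}
Let $h\le1$, $hc_N\to\infty$, and let $y_N=o(s_N)$ be nonrandom.
\begin{itemize}
\item[(a)] Let $v$ be bounded, and let $G=G_N$ satisfy $\|G\|_1\le C$ and $\mathrm{TV}(G)\le C/h$. If $\E\|\Gamma_N[v,G]\|_1=o(N)$, then $\Gamma_N[v,G](y_N)=o_P(c_N)$.
\item[(b)] For any $v$ and $t>0$, $P\{|\Gamma_N[v,K_h](y_N)|>tc_N\}\le C(\E|v|/t)^{1/2}$.
\item[(c)] Put $D_N=\Gamma_N[1,K_h](y_N)/c_N$. Then $D_N$ and $1/D_N$ are $O_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{l.reg}, for any set $E$ of at most $2M$ positive integers, with $M\le N$, and any $y$,
\begin{equation}\label{e.edge}
\sum_{k\in E}\E|G(x_k-y)|\le C\|G\|_1M/s_M\le C\|G\|_1(M/N)^{1-H}c_N .
\end{equation}

(a) Fix $\delta\in(0,1)$. Use (\ref{e.point}) with $r=1$, $n=N$, $\mathcal J=\{1,\dots,\lceil\delta N\rceil\}$ and $\epsilon=\delta h$. Its last factor is $O(1/s_N)$, so the sum there is $o_P(c_N)$. Removing $V$ changes that sum by at most $C\delta\sum_{k\le2N}s_k^{-1}\le C\delta c_N$ in mean, since $\|G(\cdot+a)-G\|_1\le|a|\mathrm{TV}(G)$. By (\ref{e.edge}), changing the range to $1\le k\le N$ costs at most $C\delta^{1-H}c_N$ in mean. Let $\delta\to0$.

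(b) Take $\mathcal J=\{1-N,\dots,0\}$, $n=2N$, $\epsilon=h$ and $G=h^{-1}(\sup K)\I_{[-2h,2h]}$. The sum in (\ref{e.point}), with $|v|$ in place of $v$, dominates $|\Gamma_N[v,K_h](y_N)|$. Apply (\ref{e.point}) with $r=1$.

(c) The density bound gives $\E D_N\le C$. Choose $A\to\infty$ with $|y_N|\le A=o(s_N)$. Lemma \ref{l.occ} and part (a), applied to $K_h-(4A)^{-1}\I_{[-2A,2A]}$, give
\[
D_N\ge\frac{Z}{4Ac_N}-o_P(1),\qquad Z=\#\{1\le k\le N:|x_k|\le A\}.
\]
Cut the line into cells of length $A$. If $1\le j\le N$ and $Z\circ S^j<r$, then the cell of $x_j$ receives fewer than $r$ further visits up to time $N$. Each cell accounts for at most $r+1$ such $j$, and the mean number of cells visited is at most $Cs_N/A$. Hence $NP(Z<r)\le C(r+1)s_N/A$. Taking $r=tAc_N$ gives $P(Z<tAc_N)\le Ct+o(1)$.
\end{proof}

\subsection{Level fields}

\begin{lemma}\label{l.iid}
Let $\{\eta_k\}$ be as in Section \ref{Models}, possibly $\eta_k=\xi(k)$. Let $v$ be a centered integrable function of $\{\eta_k\}$. If $h\le1$ and $hc_N\to\infty$, then $\E\|\Gamma_N[v,K_h]\|_1=o(N)$.
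\end{lemma}

\begin{proof}
By (\ref{e.triv}) we may take $v$ to be a bounded centered function of $\eta_{-L},\dots,\eta_L$. For $k>\max(k_0,4L)$ write $x_k=Y+Z+Y'$, where $Y=\sum_{i=0}^La_i\xi(k-i)$ and $Z=\sum_{k/4\le i\le3k/4}a_i\xi(k-i)$. Then $Z$ is independent of $(v_0,v_k,Y,Y')$, and $v_k$ is independent of $(v_0,Y')$. With $Q=K_h*K_h$, Lemma \ref{l.reg}(c) shows that $\bar Q(y)=\E Q(Z+y)$ has Lipschitz constant at most $Cs_k^{-2}\le C/k$. Thus
\[
|\E\{v_0v_kQ(x_k)\}|=|\E[v_0v_k\{\bar Q(Y+Y')-\bar Q(Y')\}]|\le C/k .
\]
Each of the finitely many remaining terms of (\ref{e.sq}) is $O(N/h)$. By (\ref{e.cs}), $(\E\|\Gamma_N[v,K_h]\|_1)^2\le Cs_NN(1/h+\log N)=o(N^2)$.
\end{proof}

The following is a form of a known property of extensions by ergodic cocycles (see Lema\'nczyk et al., 2003). We prove it directly.

\begin{lemma}\label{l.field}
Every level field is a strictly stationary process in $y$. The variables $\Psi(0)$ are dense in $L^1(\cL)$. The $\sigma$-field $\cL$ is independent of any sequence $\{\eta_k\}$ as in Lemma \ref{l.iid}.
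\end{lemma}

\begin{proof}
The statement concerns $x^\circ$ only, so we may assume SM or LM. Translates of level fields, and Lipschitz functions of finitely many level fields, are level fields. This gives the density claim. By (\ref{field}), for bounded $v$,
\[
\E\Big\{v\int G(-y)\Psi(y)dy\Big\}=\frac1N\,\E\int\Gamma_N[v,G](y)\Psi(y)\,dy .
\]
Take $v=1$ and $G=K_\delta(\cdot+a)-K_\delta$. The right side tends to zero by Lemma \ref{l.occ}, and letting $\delta\to0$ gives $\E\Psi(a)=\E\Psi(0)$. Applying this to Lipschitz functions of translates of $\Psi$ proves stationarity. Next take $G=K_\delta$ and let $v$ be a bounded centered function of $\{\eta_k\}$. Lemma \ref{l.iid} gives $\E\{v\Psi(0)\}=0$ in the same way, and independence follows from density.
\end{proof}

The next proposition is the main step toward Theorem \ref{thm.limit}. Its first step shows that a stationary sequence carries too little information to follow the regressor at a vanishing spatial scale. Bounding a data-selected sum by mutual information is an idea used by Russo and Zou (2016).

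\begin{proposition}\label{p.key}
If $|v|\le1$, $\E(v\mid\cL^*)=0$, $h\to0$ and $hc_N\to\infty$, then $\E\|\Gamma_N[v,K_h]\|_1=o(N)$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to a fixed bandwidth.} We show that every $v$ with $|v|\le1$ satisfies
\begin{equation}\label{e.micro}
\lim_{\delta\to0}\limsup_{N\to\infty}N^{-1}\E\|\Gamma_N[v,K_h-K_\delta]\|_1=0 .
\end{equation}
By (\ref{e.triv}) we may assume that $v$ takes finitely many values.

Let $\mathcal X$ be generated by all $\xi(k)$, and $\mathcal Q_r$ by all $\lfloor2^r\xi(k)\rfloor$, $k\in\mathbb Z$. Let $\mathsf H_n(\mathcal G)$ be the conditional Shannon entropy of $(v_1,\dots,v_n)$ given $\mathcal G$. For $\mathcal G=\mathcal X$ or $\mathcal Q_r$ it is subadditive in $n$ by stationarity, so $\mathsf H_n(\mathcal G)/n$ converges to its infimum over $n$. For fixed $n$, martingale convergence gives $\mathsf H_n(\mathcal Q_r)\downarrow\mathsf H_n(\mathcal X)$. Exchanging the infima over $r$ and $n$ shows that
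\begin{equation}\label{e.iota}
\iota_r:=\lim_{n\to\infty}n^{-1}\{\mathsf H_n(\mathcal Q_r)-\mathsf H_n(\mathcal X)\}\to0\quad\text{as }r\to\infty .
\end{equation}
Let $P'$ be the law of $(\{\xi(k)\},v_1,\dots,v_N)$ under which the innovations keep their law, and $(v_1,\dots,v_N)$ is drawn from its conditional law given $\mathcal Q_r$. The Kullback--Leibler divergence of the true law from $P'$ is $\mathsf H_N(\mathcal Q_r)-\mathsf H_N(\mathcal X)$.

Put $G=K_h-K_\delta$ with $h\le\delta\le1$, and $\Gamma=\Gamma_N[v,G]$. Fix $\beta\in(0,1)$ and split $[-s_N/\beta,s_N/\beta]$ into $\lceil2s_N/(\beta^2h)\rceil$ cells of length at most $\beta h$. Let $\mathcal C$ consist of the functions equal to $\pm1$ on each cell and zero elsewhere. Then $\log|\mathcal C|=o(N)$. On a cell, $\int|\Gamma|$ exceeds $|\int\Gamma|$ by at most $\beta h$ times the variation of $\Gamma$ there, and $\mathrm{TV}(\Gamma)\le CN/h$. By Chebyshev's inequality, the integral of $|\Gamma|$ outside the cells has mean at most $C\beta N$. Hence
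\begin{equation}\label{e.net}
\E\|\Gamma\|_1\le\E\max_{\sigma\in\mathcal C}\sum_{k=1}^Nv_k\,(G*\sigma)(x_k)+C\beta N .
\end{equation}

Let $\mathcal F_k$ be generated by $\mathcal Q_r$ and $\{\xi(j)\}_{j\le k}$. The variable $x_k-\phi_0\xi(k)$ is $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, $\phi_0\xi(k)$ has a density $\pi_k$ that depends only on $\lfloor2^r\xi(k)\rfloor$. Since $\int G=0$ and $\|G\|_1\le2$, the conditional mean $e_{k,\sigma}=\E\{(G*\sigma)(x_k)\mid\mathcal F_{k-1}\}$ satisfies
\[
|e_{k,\sigma}|\le2\sup_{|a|\le\delta}\|\pi_k(\cdot+a)-\pi_k\|_1 .
\]
The right side is free of $\sigma$. Its mean $\varpi_r(\delta)$ is free of $k$ and $N$, and tends to zero as $\delta\to0$ by dominated convergence.

Put $Y_\sigma=\sum_{k\le N}v_k\{(G*\sigma)(x_k)-e_{k,\sigma}\}$. Under $P'$, conditionally on $\mathcal Q_r$ and $(v_1,\dots,v_N)$, this is a sum of martingale differences bounded by 4. So $\E'e^{tY_\sigma}\le e^{8t^2N}$ for $t>0$. The entropy inequality $\E F\le\mathrm{KL}(P\|P')+\log\E'e^F$, with $F=t\max_\sigma Y_\sigma$, now gives
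\[
t\,\E\max_\sigma Y_\sigma\le\mathsf H_N(\mathcal Q_r)-\mathsf H_N(\mathcal X)+\log|\mathcal C|+8t^2N .
\]
Together with (\ref{e.net}),
\[
\limsup_NN^{-1}\E\|\Gamma\|_1\le\iota_r/t+8t+\varpi_r(\delta)+C\beta .
\]
Let $\delta\to0$, then $r\to\infty$ using (\ref{e.iota}), then $t,\beta\to0$. This proves (\ref{e.micro}).

\emph{Step 2: a fixed bandwidth.} Fix $\delta\in(0,1]$. We show that
\begin{equation}\label{e.macro}
\E\|\Gamma_N[v,K_\delta]\|_1=o(N)
\end{equation}
for bounded $v$ with $\E(v\mid\cL)=0$. Let $\Phi_N(\omega,\cdot)=K_\delta*\operatorname{sign}\Gamma_N[v,K_\delta]$. It is bounded by one and has Lipschitz constant at most $C/\delta$. The same is true of
\[
\Psi_N(\omega,y)=\frac1N\sum_{k=1}^N\Phi_N\big(S^{-k}\omega,\,y-x_{-k}(\omega)\big).
\]
Because $\|\Gamma_N[v,K_\delta]\|_1=\sum_kv_k\Phi_N(\omega,x_k)$, stationarity gives
\[
N^{-1}\E\|\Gamma_N[v,K_\delta]\|_1=\E\{v\Psi_N(0)\}.
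\]
Since $x_{-k}\circ S=x_{1-k}-x_1$, shifting the summation index gives
\begin{equation}\label{e.almost}
|\Psi_N(S\omega,y)-\Psi_N(\omega,y+x_1^\circ)|\le2/N+C|x_1-x_1^\circ|/\delta ,
\end{equation}
and $x_1\to x_1^\circ$ in $L^2$.

Take a subsequence along which $\E\{v\Psi_N(0)\}$ tends to its upper limit, $x_1\to x_1^\circ$ almost surely, and $\Psi_N$ converges weakly in $L^2(P\otimes e^{-|y|}dy)$. By Mazur's lemma, suitable convex combinations of its tails converge almost everywhere. By the common Lipschitz bound, for almost every $\omega$ they converge at every $y$. Their limit $\Psi$ is a level field by (\ref{e.almost}). The upper limit therefore equals $\E\{v\Psi(0)\}=0$. This proves (\ref{e.macro}), and with Step 1 it proves the proposition under SM and LM.

\emph{Step 3: tempering.} Under SLM we need (\ref{e.macro}) assuming only $\E(v\mid\cI)=0$. Step 2 handles $v-\E(v\mid\cL)$. By Lemma \ref{l.field}, $\E(v\mid\cL)$ is an $L^1$ limit of variables $\Psi(0)-\E\{\Psi(0)\mid\cI\}$, which are themselves values of level fields. By (\ref{e.triv}) we may thus assume $v=\Psi(0)$ and $\E(v\mid\cI)=0$.

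Write $\E\{\Psi(0)\Psi(a)\}=\int e^{ita}\nu(dt)$ for a finite measure $\nu$. The spatial mean $\bar\Psi=\lim_{A\to\infty}(2A)^{-1}\int_{-A}^A\Psi$ exists by the ergodic theorem and is $\cI$-measurable by (\ref{field}). Hence $\nu(\{0\})=\E(v\bar\Psi)=0$. Put $Q=K_\delta*K_\delta$. Since $v_k=\Psi(x_k^\circ)$ and $\Psi$ is independent of the innovations,
\[
\frac1{c_N}\sum_{k=1}^N|\E\{v_0v_kQ(x_k)\}|\le\int U_N(t,Q)\,\nu(dt),\qquad U_N(t,Q)=\frac1{c_N}\sum_{k=1}^N|\E\{e^{itx_k^\circ}Q(x_k)\}| .
\]
The density bound gives $U_N(t,Q)\le C\|Q\|_1$ for every integrable $Q$. By (\ref{e.cs}), (\ref{e.sq}) and dominated convergence, it suffices to prove $U_N(t,Q)\to0$ for fixed $t\neq0$. By $L^1$ approximation we may assume that $\hat Q$ has compact support.

The terms with $k\le\beta N$ contribute at most $C\beta^{1-H}$, by (\ref{e.edge}). If $\beta N<k\le N$ and $k/4\le i<k$, then $a_i^\circ\ge c_\beta b_N^\circ\to\infty$, while $|a_i|\le Cb^\circ_{n_\lambda}=o(b_N^\circ)$ because $n_\lambda=o(N)$ and $d>0$. So $|ta_i^\circ+sa_i|\ge1$ for large $N$, uniformly for $s$ in any compact set. Consequently $|\E e^{itx_k^\circ+isx_k}|\le e^{-ck}$ for these $k$ and $s$. By Fourier inversion these terms contribute $o(1)$. Let $\beta\to0$.
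\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.limit}}]
Under SLM let $m$ be the constant function $\E(u_0\mid\cI)$, and in this proof use only level fields that are constant in $y$. Under SM or LM, choose level fields with $\E|\Psi_j(0)-\E(u_0\mid\cL)|\le2^{-j}$. Put $m(y)=\lim_j\Psi_j(y)$ where a finite limit exists, and $m(y)=0$ otherwise. By stationarity of $\Psi_j-\Psi_{j'}$, the limit exists almost surely and in $L^1$ for each $y$. In all cases Lemma \ref{l.field} shows that $m$ is stationary and independent of $\{\xi(k)\}$, and that $\E|m(x)-\Psi(x)|=\E|m(0)-\Psi(0)|$ for each level field $\Psi$. By (\ref{field}), $m(x_k)=m(0)\circ S^k$.

Fix $\beta>0$. Choose a bounded $u'$ with $\E|u_0-u'|<\beta$, and a level field with $\E|\Psi(0)-\E(u'\mid\cL^*)|<\beta$. With $v=u'-\E(u'\mid\cL^*)$ we can write
\[
u_k=\Psi(x_k)+v_k+r_k,\qquad \E|r_0|<2\beta,\qquad \E|m(x)-\Psi(x)|<2\beta .
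\]
Consider kernel-weighted means at $x$, whose denominator is controlled by Lemma \ref{l.fixed}(c). The mean of $f(x_k)+\Psi(x_k)$ tends to $f(x)+\Psi(x)$ by continuity. The mean of $v_k$ is $o_P(1)$ by Proposition \ref{p.key} and Lemma \ref{l.fixed}(a). By Lemma \ref{l.fixed}(b), the mean of $r_k$ exceeds $\beta^{1/4}$ in absolute value with probability at most $C\beta^{1/4}+P(D_N<\beta^{1/4})$. Letting $N\to\infty$ and then $\beta\to0$ proves the convergence.

Part (a) holds because $m(x)$ has the law of $m(0)$. Part (b) holds because innovation-driven errors are independent of $\cL\supseteq\cL^*$. In (c), $\E(u_0\mid\cI)=\lim N^{-1}\sum_{k\le N}u_k=0$.
\end{proof}

\subsection{Power}

Put $W_i=W-V-(i-I)w$ for $i=1,\dots,B$. These intervals are disjoint, and $W_I\supseteq W_0$. Under Assumption \ref{a.tune} they lie within $o(s_N)$ of the origin. Also, by (\ref{e.edge}), restricting a sum $\Gamma_N[v,G](y)$ to $J<k\le J+n$ changes it by $o_P(c_N)$ when $v$ and $\|G\|_1$ are bounded.

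\begin{proof}[\textbf{Proof of Theorem \ref{thm.cons}}]
The function $\chi(c)=\E\arctan(c+u_0)$ is bounded, continuous and strictly increasing. Put $\mu_\theta=\chi\circ\zeta_\theta$ and $t_\theta(E)=\inf_c\int_E|\mu_\theta-c|$. By (i), $\mathrm{TV}(\mu_\theta)\le C$ uniformly in $\theta$, so $\sum_it_\theta(W_i)\le Cw$. By (ii), dominated convergence and compactness, $t_*=\min_\theta t_\theta(W_0)>0$.

Let $\hat F_y$ be the empirical law of $u_k$, $J<k\le J+n$, with weights proportional to $K_h(x_k-y)$. Put
\[
e(y)=\sup_{c\in\R}\Big|\int\arctan(c+u)\hat F_y(du)-\chi(c)\Big| ,
\]
with $e(y)=\pi$ if all the weights vanish. Every bounded centered function of $u_0$ has zero conditional mean given $\cL^*$. By Proposition \ref{p.key} and Lemma \ref{l.fixed}(a),(c), $\hat F_{y_N}$ converges weakly in probability to the law of $u_0$ along every sequence $y_N=o(s_N)$. The functions $\arctan(c+\cdot)$ are uniformly bounded and Lipschitz. Hence $\E e(y)\to0$ uniformly over $|y-z|\le2Bw$.

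Let $\hat\mu_\theta(y)$ be the mean of $\arctan\{\zeta_\theta(x_k)+u_k\}$ with the same weights, so that $T_i(\theta)=\inf_c\int_{W_i}|\hat\mu_\theta-c|$. Replace $\zeta_\theta(x_k)$ by its largest and smallest values among the observations with positive weight. This shows that $|\hat\mu_\theta(y)-\mu_\theta(y)|$ is at most $e(y)$ plus the oscillation of $\mu_\theta$ on $[y-h,y+h]$. That oscillation integrates to at most $2h\mathrm{TV}(\mu_\theta)$. Therefore
\[
\sup_\theta|T_i(\theta)-t_\theta(W_i)|\le\varepsilon_i:=\int_{W_i}e(y)dy+Ch .
\]
Since $e$ is independent of $(V,I)$, both $\max_i\E\varepsilon_i$ and $\E\varepsilon_I$ tend to zero.

On the event $\varepsilon_I\le t_*/4$, the inequality $T_i(\theta)\ge T_I(\theta)$ forces $t_\theta(W_i)\ge t_*/2$ or $\varepsilon_i\ge t_*/4$. On this event, then,
\[
\hat p\le\frac{2Cw}{t_*B}+\frac4{t_*B}\sum_{i=1}^B\varepsilon_i\xrightarrow{P}0 .\qedhere
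\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.local}}]
(a) For $i\ne I$, $\zeta$ vanishes on $W_i$, so $T_i$ takes the value it has when $\zeta=0$. By (\ref{e.mt}) and a change of variable, its conditional probability given $I$ of exceeding $c$ is at most $P_0(T_I>c)+\Delta_N$. If $T_I>c$ and $\hat p>\alpha$, then more than $\alpha B-1$ of these statistics exceed $c$. Markov's inequality completes the proof.

(b) We first show that, for bounded $G$ with compact support,
\begin{equation}\label{e.lin}
\E\|\Gamma_n[u_0,G]\|_2^2\le Cn .
\end{equation}
Let $v$ be a coordinate of $\eta_{-j}$, $j\ge0$. The Fourier transform of $Q$ is bounded and integrable, so $|\E\{v_0v_kQ(x_k)\}|\le C\int|\E(v_0v_ke^{itx_k})|dt$. The expectation on the right factors over the $\eta$'s. For $k\ge k_0$, Lemma \ref{l.reg}(c) with $j$ omitted from $\Lambda$ bounds the integral by $C/s_k\le Ck^{-1/2}$. If also $k>j$, the coefficients of $\xi(-j)$ and $\xi(k-j)$ in $x_k$ are at most $b_{2k}\le Cb_k$ in absolute value. As $v$ is centered, each of the two factors containing $v_0$ and $v_k$ is then at most $Cb_k|t|$. The bound improves to $Cb_k^2s_k^{-3}\le Ck^{-3/2}$. The terms with $k<k_0$ are bounded because $Q$ is. Thus (\ref{e.sq}) gives $\E\|\Gamma_n[v,G]\|_2^2\le Cn(1+j)^{1/2}$, and Minkowski's inequality gives (\ref{e.lin}).

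Let $G_0,\dots,G_q$ be the orthonormal polynomials of $L^2(W)$, extended by zero. Put $D_N=\Gamma_N[1,K](0)/c_N$. For fixed $G$ of bounded variation and compact support, apply Lemmas \ref{l.occ} and \ref{l.fixed}(a) to $G-K\int G$, with $h=1$. This gives
\begin{equation}\label{e.gram}
\frac1{c_N}\sum_{k=J+1}^{J+n}G(x_k)=D_N\int G+o_P(1).
\end{equation}
Conditioning on $V$, we see that the Gram matrix of the regressors $G_j(x_k+V)$ is $c_N\{D_N\mathrm{Id}+o_P(1)\}$. Its inverse is $O_P(1/c_N)$ by Lemma \ref{l.fixed}(c). By (\ref{e.lin}) and (\ref{e.point}) with $r=2$,
\[
\sum_{k=J+1}^{J+n}u_kG_j(x_k+V)=O_P\{(N/s_M)^{1/2}\}.
\]
Under $P_0$, therefore, $T_I=O_P(s_N/s_M)=O_P(N/M)$.

By (\ref{e.gram}), the statistic $T_I$ computed from the residuals $\zeta(x_k)$ alone equals
\[
c_N\Big\{D_N\sum_{j=q_0+1}^q\beta_j(V)^2+o_P(1)\Big\},\qquad\beta_j(V)=\int\zeta(y)G_j(y+V)\,dy .
\]
On $[-w/4,w/4]$, $\beta_q$ is a polynomial. If it vanished identically, $\zeta$ would be orthogonal to $G_q$ and all its derivatives on $W$, and hence to all polynomials of degree at most $q$. So $\beta_q(V)\neq0$ almost surely.

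The square root of $T^{(q)}$ is a seminorm of the residual vector, and $\rho_N^2c_N/(N/M)\to\infty$. Take $c$ to be the geometric mean of $\rho_N^2c_N$ and $N/M$. Then $P_0(T_I>c)\to0$ and $P_{\rho_N\zeta}(T_I\le c)\to0$. Apply (a) for each $\alpha$.

(c) The Kullback--Leibler divergence between the two laws is $\frac12\rho_N^2\sum_{k\le N}\E\zeta(x_k)^2\le C\rho_N^2N/d_N\to0$. By Pinsker's inequality their total variation distance tends to zero.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p.imp}}]
Put $L=3\alpha^{-1/3}$ and let $\bar\zeta$ be the periodic extension of $\zeta$ with period $2Ld_N$. Draw $Z$ uniformly from $[-Ld_N,Ld_N)$, independently of everything else. Translation preserves the uniform law on the circle, so the errors $u_k+\bar\zeta(x_k-Z)$ satisfy Assumption \ref{a.u}. With these errors and $f=g(\cdot,\theta_0)$, the test rejects with probability at most $\alpha$. Given $|Z|\le d_N$, it therefore rejects with probability at most $\alpha L$. If $|Z|\le d_N$ and $\max_{1\le k\le N}|x_k|\le Ld_N$, the data coincide with those generated by the departure $\zeta(\cdot-Z)$ and the errors $u_k$. By Lemma \ref{l.reg}(b), the average power is at most $\alpha L+C/L^2\le C\alpha^{2/3}$.
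\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip4pt

Besag, J. and Clifford, P. (1989) Generalized Monte Carlo significance tests. {\it Biometrika} 76, 633--642.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987) {\it Regular Variation}. Cambridge University Press.

Duffy, J. A. (2017) Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. {\it Econometric Theory} 33; arXiv:1505.01787.

Ganong, P. and J\"ager, S. (2018) A permutation test for the regression kink design. {\it Journal of the American Statistical Association} 113, 494--504.

Harris, K. D. (2020) A shift test for independence in generic time series. arXiv:2012.06862.

Karlsen, H. A., Myklebust, T. and Tj{\o}stheim, D. (2007) Nonparametric estimation in a nonlinear cointegration type model. {\it The Annals of Statistics} 35, 252--299.

Kesten, H. and Spitzer, F. (1979) A limit theorem related to a new class of self similar processes. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 50, 5--25.

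Lema\'nczyk, M., Mentzen, M. K. and Nakada, H. (2003) Semisimple extensions of irrational rotations. {\it Studia Mathematica} 156, 31--57.

Mosaferi, S. and Kaiser, M. S. (2021) Nonparametric cointegrating regression functions with endogeneity and semi-long memory. arXiv:2111.00972.

Mosaferi, S., Kaiser, M. S. and Nordman, D. J. (2023) Properties of test statistics for nonparametric cointegrating regression functions based on subsamples. arXiv:2312.16162.

Preinerstorfer, D. and P\"otscher, B. M. (2016) On size and power of heteroskedasticity and autocorrelation robust tests. {\it Econometric Theory} 32, 261--358.

Russo, D. and Zou, J. (2016) Controlling bias in adaptive data analysis using information theory. {\it Proceedings of AISTATS}, PMLR 51.

Wang, Q. and Phillips, P. C. B. (2009) Structural nonparametric cointegrating regression. {\it Econometrica} 77, 1901--1948.

Wang, Q. and Phillips, P. C. B. (2012) A specification test for nonlinear nonstationary models. {\it The Annals of Statistics} 40, 727--758.

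Wang, Q. and Phillips, P. C. B. (2016) Nonparametric cointegrating regression with endogeneity and long memory. {\it Econometric Theory} 32, 359--401.

Wang, Q. and Zhu, K. (2020) On a measure of lack of fit in nonlinear cointegrating regression with endogeneity. {\it Statistica Sinica} 30, 371--396.

\endgroup
\end{document}
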